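# Optimal Confidence Sets of Overall Ranking and the Price of Borrowing Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian credible sets for the overall ranking of $m$ small areas can use covariates and are far smaller than the frequentist sets in use, but their coverage rests on the prior. We determine how much of this advantage survives when coverage is required at every vector of means. We construct a confidence set that has finite-sample coverage and involves no prior, linking model or tuning parameter. Under an arbitrary linking model with finite variance, it matches the size of the Bayes oracle up to a factor $e^{o(m)}$. Under the Fay-Herriot model with bounded informative covariates and unequal sampling variances, we find the remaining gap. The smallest attainable log-cardinality exceeds that of the oracle by $m\exp\{-(\gamma+o(1))\sqrt{\log m}\}$, and our set attains it. The constant $\gamma$ is explicit. It depends on the extreme sampling variances and on the distance from the real axis to the complex zeros of the pooled prior density.

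*Keywords:* deconvolution; Fay-Herriot model; honest confidence set; mutual information; rank vector; small area estimation

## 1 Introduction

Statistical agencies publish rankings of states, counties and other small areas, and these rankings guide the allocation of resources. Since the direct estimates are noisy, a published ranking should come with the set of rankings that the data do not exclude. Chatterjee, Datta, Hou and Mandal (2024; CDHM hereafter) report that Bayesian credible sets contain far fewer rank vectors than the confidence sets of Klein, Wright and Wieczorek (2020; KWW) and Mogstad, Romano, Shaikh and Wilhelm (2024; MRSW). They stress that the KWW method can neither use covariates nor borrow strength, and they point to the difficulty of finding an optimal confidence set. The two kinds of sets, however, make different promises.

**Example 1.1 (Ranking urban and rural counties).** Let $\theta_i$ be the mean income of county $i$. We observe
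$$Y_i\mid\boldsymbol\theta\ \stackrel{ind}{\sim}\ N(\theta_i,D_i),\qquad i=1,\dots,m,\tag{1}$$
with $D_i$ known, together with a covariate $\mathbf x_i\in\mathbb R^p$ that records, say, whether the county is urban. The true rank vector $\check{\mathbf r}$ has entries $\check r_i=\#\{j:\theta_j\le\theta_i\}$. A random set $\mathcal R$ of permutations is *honest* at level $1-\alpha$ if
$$\mathbb P_{\boldsymbol\theta}(\check{\mathbf r}\in\mathcal R)\ge1-\alpha\quad\text{for every }\boldsymbol\theta\in\mathbb R^m\text{ with distinct entries.}$$
A credible set covers only on average over a linking model, such as that of Fay and Herriot (1979),
$$\theta_i\ \stackrel{ind}{\sim}\ N(\mathbf x_i^T\boldsymbol\beta,A).\tag{2}$$
It may discard rankings that mix urban and rural counties thoroughly, because (2) makes them improbable. An honest set may do so only if the data refute them. ∎

How small can an honest set be, compared with the smallest credible set of a Bayesian who knows the true linking model? We answer this question with a single construction.

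To first order, honesty costs nothing. Under an arbitrary linking model our set contains at most $m!\exp\{-mI+o_P(m)\}$ rank vectors, where $I$ is the mutual information between an area's mean and everything observed about that area. No credible set has a better exponent (Theorem 4.1). Under (2), the KWW and MRSW sets contain $m!\exp\{-o_P(m)\}$ rank vectors.

Our main result, Theorem 4.2, finds the price that remains. Under (2), the optimal honest set satisfies
$$\log|\mathcal R|=\log|\mathcal R_{Bayes}|+m\exp\{-(\gamma+o(1))\sqrt{\log m}\},$$
with $\gamma$ given in (4). The excess is $o(m)$, but it is larger than $m^{1-\varepsilon}$ for every $\varepsilon>0$. The lower bound applies to all honest sets, including those designed with knowledge of $(\boldsymbol\beta,A)$. Our set attains it without that knowledge.

Section 2 reviews earlier work, and Section 3 defines the confidence set. Section 4 states and interprets the theorems, and Section 5 concludes. All proofs are in the Supplement.

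## 2 Set estimation of ranks: a review

### 2.1 The KWW approach and its modifications

KWW derive a range for each rank from simultaneous intervals for the $\theta_i$. MRSW and Al Mohamad, Goeman and van Zwet (2022) use pairwise differences instead. Al Mohamad et al. (2017) invert likelihood ratio tests of orderings, and note the absence of an optimality theory for such tests. Rising (2021) measures uncertainty by the number of rankings compatible with a family of intervals. Wright (2025) tightens the KWW region through the allocation of the sample. To our knowledge, this literature contains neither the optimal cardinality of an honest set nor an honest set that gains from covariates.

The interval constructions lose a great deal when $m$ is large. Suppose that (2) holds with $\mathbf x_i$, $D_i$ and $1/D_i$ bounded. The KWW intervals have half-width of order $\sqrt{\log m}$, so all but $n=O_P(m^{1-\eta})$ of them contain a common neighbourhood of zero, for some $\eta>0$. Those areas can be ordered arbitrarily. Hence the set has at least $(m-n)!\ge m!/m^n=m!\,e^{-o_P(m)}$ elements. The same argument applies to the single-step MRSW set.

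### 2.2 Bayesian and deconvolution approaches

Bayesian ranking under a linking model goes back at least to Laird and Louis (1989), and CDHM develop credible sets for the whole rank vector. Ignatiadis and Wager (2022) obtain confidence statements about empirical Bayes quantities by retaining all priors whose marginal law fits the data. Petrou-Zeniou (2026) develops simultaneous inference of this kind for the decisions of a Bayes oracle. Our third constraint below borrows the localization idea, but it concerns a fixed $\boldsymbol\theta$ and its true ranks.

Several tools in the proofs are classical.

- The basic lower bound is the change-of-measure converse of coding theory (see Polyanskiy, Poor and Verdú, 2010). The basic upper bound uses the method of types (Csiszár, 1998).
- Rates of the general form $\exp(-C\sqrt{\log m})$ are known for analytic linear functionals in Gaussian deconvolution (Butucea and Comte, 2009). Wager (2015) uses Hermite polynomials for deconvolution near a Gaussian prior.
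- The relation between Hermite coefficients and strips of analyticity is due to Hille (1940). For one-sided approximation by interpolation at double nodes, see Freud (1971).

## 3 The proposed frequentist framework

### 3.1 Construction of the confidence set

Fix $\alpha\in(0,1)$. Write $\varphi_v$ for the $N(0,v)$ density and $\xi_i=(\mathbf x_i,D_i)$ for the design points. A *stratum* is a nonempty set $J=\{i:\xi_i\in B\}$, where $B$ is a product of intervals. There are at most $m^{2p+2}$ strata. For a half-line $H=(y,\infty)$ or $H=(-\infty,y]$ and a candidate vector $\boldsymbol\vartheta$, the observed and expected counts are
$$N(J,H)=\#\{i\in J:Y_i\in H\},\qquad \bar N_{\boldsymbol\vartheta}(J,H)=\sum_{i\in J}\int_H\varphi_{D_i}(t-\vartheta_i)\,dt.$$
Put $u=\log(12m^{2p+3}/\alpha)$. Let $\mathcal S_\alpha$ consist of all $\boldsymbol\vartheta\in\mathbb R^m$ such that

- **(C1)** $|Y_i-\vartheta_i|\le\sqrt{D_i}\,\Phi^{-1}\{1-\alpha/(6m)\}$ for all $i$;
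- **(C2)** $\sum_i(Y_i-\vartheta_i)^2/D_i\le\chi^2_{m,1-\alpha/3}$;
- **(C3)** $|N(J,H)^{1/2}-\bar N_{\boldsymbol\vartheta}(J,H)^{1/2}|\le1+\sqrt u$ for all $J$ and $H$.

A permutation $\mathbf r$ is *compatible* with $\boldsymbol\vartheta$ if $r_i<r_j$ implies $\vartheta_i\le\vartheta_j$. Let $\mathcal R(\mathcal S)$ be the set of permutations compatible with some element of $\mathcal S$. Our confidence set is $\mathcal R_\alpha=\mathcal R(\mathcal S_\alpha)$.

**Proposition 3.1.** *For every $m$, every design and every $\boldsymbol\theta\in\mathbb R^m$, we have $\mathbb P_{\boldsymbol\theta}(\boldsymbol\theta\in\mathcal S_\alpha)\ge1-\alpha$. In particular, $\mathcal R_\alpha$ is honest.*

### 3.2 Interpretation of the constraints

Constraint (C1) is a box of the KWW type, and (C2) is the ellipsoid of the unstructured Bayesian model of CDHM. Strength is borrowed through (C3), which requires a candidate to reproduce the distribution of the direct estimates within every stratum. In Example 1.1, it excludes candidates whose urban and rural means overlap more than the data allow. As in CDHM, the resulting inference is simultaneous for the means and their ranks.

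## 4 The optimal size and some theoretical studies

### 4.1 Arbitrary linking models

We write $I(\cdot\,;\cdot)$ for mutual information, and we use the convention $\log0=-\infty$.

**Theorem 4.1.** *Let $(\theta_i,\xi_i)$ be i.i.d., and let (1) hold given all the $(\theta_i,\xi_i)$. Suppose that $\xi_1$ has compact support in $\mathbb R^p\times(0,\infty)$, that $\theta_1$ has a continuous distribution with finite variance, and that $I=I(\theta_1;Y_1,\xi_1)<\infty$. Let $\varepsilon>0$.*

*(a) With probability tending to one, $|\mathcal R_\alpha|\le m!\,e^{-m(I-\varepsilon)}$.*

*(b) Any set $\mathcal R$ with $\mathbb P(\check{\mathbf r}\in\mathcal R)\ge1-\alpha$ under this model satisfies $|\mathcal R|\ge m!\,e^{-m(I+\varepsilon)}$ with probability at least $1-\alpha-o(1)$. If $\mathcal R$ does not use the covariates, this holds with $I(\theta_1;Y_1,D_1)$ in place of $I$.*

Part (b) covers honest sets as well as credible sets computed from the true model. It also shows that ignoring the covariates costs a factor $\exp\{mI(\theta_1;\mathbf x_1\mid Y_1,D_1)-o(m)\}$.

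### 4.2 The Fay-Herriot model

We now let the data follow (1) and (2), with $\boldsymbol\beta$ and $A>0$ fixed.

**Assumption-A.** The nonrandom design points, which may depend on $m$, lie in the support of a probability measure $\Pi$, and their empirical distribution converges weakly to $\Pi$. The support is a compact subset of $\mathbb R^p\times(0,\infty)$, and $\mathbf x^T\boldsymbol\beta$ is not constant on it.

Put $\mu_i=\mathbf x_i^T\boldsymbol\beta$, $g_i=\varphi_A(\cdot-\mu_i)$ and $\bar g=m^{-1}\sum_ig_i$, and define
$$B_m=\log m!-\sum_{i=1}^m\Big\{\int g_i\log\frac{g_i}{\bar g}+\frac12\log\Big(1+\frac A{D_i}\Big)\Big\}.\tag{3}$$
Let $\mathcal R_{Bayes}$ be a smallest set of rank vectors with posterior probability at least $1-\alpha$ under the true $(\boldsymbol\beta,A)$.

**Proposition 4.1.** *Under Assumption-A, $\big|\log|\mathcal R_{Bayes}|-B_m\big|\le m^{4/5}$ with probability tending to one.*

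The pooled prior density $g(z)=\int\varphi_A(z-\mathbf x^T\boldsymbol\beta)\,d\Pi$ is an entire function. Let
$$\kappa=\min\{|\operatorname{Im}z|:g(z)=0\}.$$
Lemma S.4 shows that this minimum exists and is positive. Let $D_-$ and $D_+$ be the smallest and largest sampling variances in the support of $\Pi$. Define
$$\gamma=\kappa\min\{c_A(D_-),\,2c_A(D_+)\},\qquad c_A(d)=\Big(\frac{2\coth\tau}{A\tau}\Big)^{1/2},\qquad\cosh\tau=1+\frac dA.\tag{4}$$

**Theorem 4.2.** *Suppose that Assumption-A holds, and let $\varepsilon>0$.*

*(a) With probability tending to one,*
$$\log|\mathcal R_\alpha|\le B_m+m\exp\{-(\gamma-\varepsilon)\sqrt{\log m}\}.$$

*(b) For every sequence of sets $\mathcal R$ that are honest at level $1-\alpha$, with probability at least $1-\alpha-o(1)$,*
$$\log|\mathcal R|\ge B_m+m\exp\{-(\gamma+\varepsilon)\sqrt{\log m}\}.$$

Part (b) also holds for randomized sets. For these the probability $1-\alpha$ cannot be raised, since an honest set may be empty with probability $\alpha$.

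In Example 1.1, suppose that the two groups are equally large and have regression means $\pm\Delta/2$. Then $g(z)$ is proportional to $\varphi_A(z)\cosh\{z\Delta/(2A)\}$, so $\kappa=\pi A/\Delta$. If all $D_i$ equal $A$, then $\gamma\approx4.16\sqrt A/\Delta$. A stronger covariate therefore raises the price of honesty.

The form of (4) can be understood as follows. To realize the gain in (3), an honest set must in effect certify the value of $\sum_i\log\bar g(\theta_i)$. Through noise of variance $d$, oscillations in the distribution of the means can be detected up to frequency $c_A(d)\sqrt{\log m}$. Because of the zeros of $g$, the part of $\log\bar g$ above frequency $\Omega$ has size about $e^{-\kappa\Omega}$.

An oscillation can be hidden in two ways. It may affect all areas, and then it must escape the most precise ones. This gives $c_A(D_-)$. Or it may affect only the noisiest areas, where a lower frequency suffices. It then makes $D_i$ informative about $\theta_i$, which limits its useful amplitude and squares its effect. This gives $2c_A(D_+)$. Part (a) shows that no other perturbation does more harm at this scale.

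## 5 Summary and conclusions

Frequentist coverage at every vector of means is compatible with borrowing strength. Adding a stratified goodness-of-fit constraint to the usual box and ellipsoid recovers the whole exponential advantage of the Bayes oracle, whatever the linking model. In the Fay-Herriot model an unavoidable gap remains, and the same set attains its sharp exponent.

The size results are asymptotic, and we have not quantified the $o(1)$ term. They concern the number of overall rankings and do not address the widths of intervals for individual ranks. We also make no claim about efficient computation, which is the natural next problem for applications.

---

# Supplementary Materials

Section S.1 proves coverage and two counting bounds. Section S.2 contains the analytic lemmas, and Section S.3 proves the results of Section 4.

Throughout, $\omega=\sqrt{\log m}$, and $C$ is a positive constant, independent of $m$, that may change from line to line. A complex variable is written $z=t+\mathrm is$. Convolution with $\varphi_0$ is the identity.

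## S.1 Coverage and two counting bounds

**Lemma S.1.** *Let the $Y_i$ be independent with positive densities, and put $\bar N=\mathbb EN$. With probability at least $1-\alpha/3$, we have $|N(J,H)^{1/2}-\bar N(J,H)^{1/2}|\le1+\sqrt u$ for all $J$ and $H$.*

**Proof:** By Chernoff's bound, a sum of independent Bernoulli variables with mean $\bar N$ reaches a level $n$, on either side of its mean, with probability at most
$$\exp\{-n\log(n/\bar N)+n-\bar N\}\le\exp\{-(n^{1/2}-\bar N^{1/2})^2\}.$$
Hence $|N^{1/2}-\bar N^{1/2}|>\sqrt u$ has probability at most $2e^{-u}$.

For each $J$ and each direction, apply this to the half-lines with $\bar N=1,\dots,|J|-1$. The total failure probability is at most $4m^{2p+3}e^{-u}=\alpha/3$. Adjoin $\emptyset$ and $\mathbb R$, for which $N=\bar N$. Every half-line lies between two consecutive sets of such a list, and $\bar N^{1/2}$ changes by at most one between them. ∎

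Under $\mathbb P_{\boldsymbol\theta}$, each of (C1)–(C3) therefore fails at $\boldsymbol\vartheta=\boldsymbol\theta$ with probability at most $\alpha/3$. This proves Proposition 3.1.

**Lemma S.2.** *Let $\mathbb P\ll\mathbb Q$ be joint laws of $\boldsymbol\theta$ and the data. Suppose that under $\mathbb Q$ the $\theta_i$ are i.i.d., continuous and independent of the data. For any set $\mathcal R$ computed from the data, any $w$ and any $v>0$,*
$$\mathbb P(\check{\mathbf r}\in\mathcal R,\ \log|\mathcal R|\le\log m!-w-v)\le\mathbb P\Big(\log\frac{d\mathbb P}{d\mathbb Q}>w\Big)+e^{-v}.$$

**Proof:** Under $\mathbb Q$ the rank vector is uniform and independent of $\mathcal R$. So the event on the left has $\mathbb Q$-probability at most $e^{-w-v}$. Change measure on the set where $d\mathbb P/d\mathbb Q\le e^w$. ∎

From now on, the $D_i$ lie in a fixed compact subset of $(0,\infty)$.

**Lemma S.3.** *Let the $Y_i$ be independent with positive densities $f_i$, and let $T\le\sqrt m$. Let $v_i$ be nonrandom positive functions on $[-T,T]$ such that $m^{-1}\sum_iv_i\le1+\zeta$ and the $\log v_i$ have a common Lipschitz constant $m^{o(1)}$. With probability at least $1-1/m$, every set $\mathcal S\subset[-T,T]^m$ on which $\sum_i(Y_i-\vartheta_i)^2/D_i\le m+m^{3/4}$ satisfies*
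$$\log|\mathcal R(\mathcal S)|\le\log m!+m\zeta-\inf_{\boldsymbol\vartheta\in\mathcal S}\sum_i\log v_i(\vartheta_i)+\sum_i\Big\{\tfrac12\log(2\pi eD_i)+\log f_i(Y_i)\Big\}+m^{3/4+o(1)}.\tag{S.1}$$

**Proof:** Put $X(\boldsymbol\vartheta)=\sum_i\log\{v_i(\vartheta_i)\varphi_{D_i}(Y_i-\vartheta_i)/f_i(Y_i)\}$. Round each coordinate toward zero to a multiple of $m^{-1/4}$. The resulting grid has $K=O(m^{3/4})$ points. Rounding preserves compatibility, and on $\mathcal S$ it changes $X$ by at most $m^{3/4+o(1)}$.

A grid vector $\mathbf t$ that takes each value $y$ exactly $n_y$ times is compatible with $\nu(\mathbf t)=\prod_yn_y!$ permutations. By Stirling's bounds,
$$\nu(\mathbf t)\le(e\sqrt m)^K\,m!\prod_i\frac{n_{t_i}}m.$$
Fix the counts $(n_y)$ and sum over the vectors that have these counts. The inequality of arithmetic and geometric means gives
$$\sum_{\mathbf t}\prod_iv_i(t_i)\frac{n_{t_i}}m\le\prod_i\sum_yv_i(y)\frac{n_y}m\le(1+\zeta)^m.$$
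There are at most $(m+1)^K$ choices of counts, and $\mathbb Ee^{X(\mathbf t)}=\prod_iv_i(t_i)$. By Markov's inequality, with probability at least $1-1/m$, the sum over all grid vectors satisfies
$$\sum_{\mathbf t}\nu(\mathbf t)e^{X(\mathbf t)}\le m!\exp\{m\zeta+O(m^{3/4}\log m)\}.$$
The left side is at least $|\mathcal R(\mathcal S)|\exp\{\inf_{\mathcal S}X-m^{3/4+o(1)}\}$. Inserting the bound on $\sum_i(Y_i-\vartheta_i)^2/D_i$ gives (S.1). ∎

## S.2 Analytic details

Assumption-A is in force in this section, and $f_i=\varphi_{A+D_i}(\cdot-\mu_i)$.

### S.2.1 Zeros of the pooled density

We have $\varphi_A(z-\mu)=e^{s^2/(2A)}e^{-\mathrm is(t-\mu)/A}\varphi_A(t-\mu)$. Let $\nu$ be a finite measure and let $|s|\le\sigma$. Suppose that nine tenths of the mass of $\varphi_A(t-\mu)\,d\nu(\mu)$ lies within $A/\sigma$ of one point. Since $0.9\cos1-0.1>1/3$,
$$\Big|\int\varphi_A(z-\mu)\,d\nu(\mu)\Big|\ge\frac13\int\varphi_A(t-\mu)\,d\nu(\mu).\tag{S.2}$$

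**Lemma S.4.** *The minimum defining $\kappa$ exists and is positive. For $\sigma<\kappa$ and large $m$, the function $\Lambda=\log\bar g$ is analytic on $|s|\le\sigma$ and satisfies $|\Lambda(z)|\le C(1+t^2)$ there.*

**Proof:** Let $\nu$ be the law of $\mathbf x^T\boldsymbol\beta$ under $\Pi$. The function $g(z)/\varphi_A(z)=\int e^{z\mu/A-\mu^2/(2A)}d\nu(\mu)$ has exponential type. If it had no zeros, it would be the exponential of a linear function by Hadamard's theorem, and $\nu$ would be a point mass. So $g$ has a zero.

Fix any $\sigma>0$. As $t\to\pm\infty$, the mass of $\varphi_A(t-\mu)\,d\nu(\mu)$ concentrates at an endpoint of the support of $\nu$. The same holds for the empirical law of the $\mu_i$, uniformly for large $m$, by Assumption-A. Thus (S.2) applies to both $g$ and $\bar g$ when $|t|\ge t_0(\sigma)$. It follows that $g$ has finitely many zeros in each horizontal strip. None is real, which proves the first claim.

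Let $\sigma<\kappa$. Since $\bar g\to g$ locally uniformly, $|\bar g(z)|\ge\bar g(t)/C$ on the whole strip. Also $|\bar g'(z)|\le C(1+|t|)\bar g(t)$. Integrating $\Lambda'=\bar g'/\bar g$ proves the second claim. ∎

### S.2.2 Hermite functions and posterior means

Let $\psi_j$ be the orthonormal Hermite functions. We use the following standard facts (Szegő, 1975; Indritz, 1961).

- They satisfy $\psi_j''=(z^2-2j-1)\psi_j$, and $|\psi_j|\le1$ on $\mathbb R$.
- The $j$ zeros of $\psi_j$ are real, simple and smaller than $\sqrt{2j+1}$ in modulus. For even $j\ge2$, $|\psi_j(0)|\asymp j^{-1/4}$.
- Both $\psi_j'$ and $t\psi_j$ are combinations of $\psi_{j\pm1}$ with coefficients $O(\sqrt{j+1})$.
- For $0<r<1$ and $\lambda=(1-r)/(1+r)$, Mehler's formula holds:
$$M_r(z,z')=\sum_jr^j\psi_j(z)\psi_j(z')=\frac{\exp\{-\lambda(z+z')^2/4-(z-z')^2/(4\lambda)\}}{\{\pi(1-r^2)\}^{1/2}}.\tag{S.3}$$

Given $a,d>0$, put
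$$\cosh\tau=1+d/a,\qquad b=a^{-1}\coth\tau,\qquad e_j(t)=b^{1/4}\psi_j(\sqrt b\,t).$$
Then $c_a(d)^2=2b/\tau$. Let $V_k$ be the span of $e_0,\dots,e_k$. It consists of the polynomials of degree at most $k$ multiplied by $e^{-bt^2/2}$. Norms and inner products are those of $L^2(\mathbb R)$.

Let $\theta\sim N(0,a)$ and $Y\mid\theta\sim N(\theta,d)$. Define
$$\mathcal Kw(y)=\mathbb E\{w(\theta)\mid Y=y\},\qquad\mathcal Tw=\varphi_a\cdot(\mathcal Kw*\varphi_d).$$
The kernel of $\mathcal T$ is the joint density of two posterior draws that are independent given $Y$. This density is bivariate normal with variances $a$ and correlation $1/\cosh\tau$. By (S.3), it is a constant multiple of $M_{e^{-\tau}}(\sqrt b\,t,\sqrt b\,t')$. Hence, for a constant $C_0>0$,
$$\mathcal Te_j=C_0e^{-\tau j}e_j,\qquad\int(\mathcal Kw)^2\varphi_{a+d}=\langle w,\mathcal Tw\rangle,\qquad\sup|\mathcal Kw|\le C\|w\|.\tag{S.4}$$
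The last bound follows by applying the Cauchy–Schwarz inequality to the posterior density.

### S.2.3 Majorants that can be estimated

Put $M=\omega^{3/5}$. For a constant $\Theta$, define the cutoff
$$W(z)=(\Theta/\pi)^{1/2}\int_{-M}^Me^{-\Theta(z-t')^2}dt'.$$
On $\mathbb R$ we have $0\le W\le1$, and $1-W(t)\le2e^{-\Theta M^2/4}$ for $|t|\le M/2$. On any fixed strip, $|W(z)|\le Ce^{-\Theta(|t|-M)_+^2}$.

**Lemma S.5.** *Fix $a,d,\sigma>0$, $0<c<c_a(d)$ and $\Theta\ge2b+4$. Let $G=G_m$ be analytic on $|s|\le\sigma$ and real on $\mathbb R$. Suppose that $|G(z)|\le\Gamma e^{C|t|}$ on this strip, where $1\le\Gamma\le e^{O(\omega)}$. Then there are $\eta>0$ and, for large $m$, a smooth function $L$ such that $\ell=L*\varphi_d$ satisfies*
$$\ell\ge WG\ \text{ on }\mathbb R,\qquad\int(\ell-WG)\varphi_a\le\Gamma e^{-\sigma c\omega+o(\omega)},\qquad\sup|L'|+\int L'^2\varphi_{a+d}\le m^{1-\eta}.$$

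**Proof:** Choose an even $n$ such that $k=2n$ satisfies $\sqrt{2bk}=c\omega+o(1)$. Since $c^2<2b/\tau$, we have $e^{\tau k}\le m^{1-2\eta}$ for some $\eta>0$.

*A lower bound for $\psi_n$.* Put $n_*=2n+1$. We claim that for fixed $s\ne0$ and all $t$,
$$|\psi_n(t+\mathrm is)|^2\ge n^{-C}\exp\{2|s|\sqrt{n_*}-t^2\min(1,|t|/\sqrt{n_*})\}.\tag{S.5}$$
On the imaginary axis, the differential equation gives $|\psi_n(\mathrm is)|\ge|\psi_n(0)|\cosh(s\sqrt{n_*})$.

Along a horizontal line, $\mathcal E=n_*|\psi_n|^2+|\psi_n'|^2$ has derivative $2\operatorname{Re}(z^2\psi_n\overline{\psi_n'})$. So $|(\log\mathcal E)'|\le|z|^2/\sqrt{n_*}$. Because the zeros are real, $|\psi_n'/\psi_n|\le|z|+n/|s|$, and hence $\mathcal E\le Cn^2|\psi_n|^2$ for $|t|\le2\sqrt{n_*}$. Integrating from the imaginary axis gives (S.5) in this range.

For larger $|t|$, every zero is farther from $t+\mathrm is$ than from $\mathrm is$. Therefore $|\psi_n(t+\mathrm is)|^2\ge e^{-t^2}|\psi_n(\mathrm is)|^2$, which completes the proof of (S.5).

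*Interpolation.* Let $F=\varphi_aWG$ and $\Psi(z)=\psi_n(\sqrt{b/2}\,z)$, so that $\Psi^2\in V_k$. On the strip, $|F(z)|\le C\Gamma e^{-\Theta(|t|-M)_+^2}$. By (S.5),
$$\delta:=\frac1{2\pi\sigma}\sum_\pm\int\Big|\frac F{\Psi^2}(t\pm\mathrm i\sigma)\Big|\,dt\le\Gamma e^{-\sigma c\omega+o(\omega)}.$$
Indeed, for $|t|\le2M$ the last term in the exponent of (S.5) is $O(M^3/\omega)=o(\omega)$. For $|t|>2M$ we use $\Theta(|t|-M)^2\ge(b/2+1)t^2$.

Let $R$ be the sum of the principal parts of $F/\Psi^2$ at the zeros of $\Psi$. Then $\Psi^2R$ is real on $\mathbb R$ and belongs to $V_k$. For real $t$ with $\Psi(t)\ne0$, the residue theorem gives
$$\frac{F(t)}{\Psi(t)^2}-R(t)=\frac1{2\pi\mathrm i}\oint\frac{F(z')}{\Psi(z')^2(z'-t)}\,dz',$$
where the contour is the boundary of the strip. The vertical sides contribute nothing in the limit, since $\Theta>b/2$. The right side is at most $\delta$ in modulus. Thus $U=\Psi^2(R+\delta)\in V_k$ satisfies
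$$0\le U-F\le2\delta\Psi^2\quad\text{on }\mathbb R.$$
The function $\ell=U/\varphi_a$ therefore has the first two required properties.

*Deconvolution.* The function $\varphi_a\ell'=U'+tU/a$ lies in $V_{k+1}$ and has norm at most $m^{o(1)}$. By (S.4), it equals $\mathcal Tw$ for some $w\in V_{k+1}$ with $\|w\|+\langle w,\mathcal Tw\rangle\le e^{\tau k}m^{o(1)}$. Take $L'=\mathcal Kw$, so that $L'*\varphi_d=\ell'$. Choose the constant of integration so that $L*\varphi_d=\ell$. The third property follows from (S.4). ∎

### S.2.4 Perturbations that cannot be detected

In the next two lemmas, $a=A$.

**Lemma S.6.** *For $0<\tau'<\tau$, uniformly in $j$ and in all $i$ with $D_i\ge d$,*
$$\int\frac{\{(g_ie_j)*\varphi_{D_i}\}^2}{f_i}\le Ce^{-\tau'j}.$$

**Proof:** The left side is the second moment of $\mathbb E\{e_j(\theta_i)\mid Y_i\}$. By Jensen's inequality, it can only increase when $D_i$ is replaced by $d$. By (S.4), it then equals
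$$a_j=C_0\sum_lr_0^l\langle e_j(\cdot+\mu_i),e_l\rangle^2,\qquad r_0=e^{-\tau}.$$
For $0<r<1$, a Gaussian integration using (S.3) yields
$$\begin{aligned}\sum_ja_jr^j&=C_0\iint M_r(t+\sqrt b\mu_i,t'+\sqrt b\mu_i)M_{r_0}(t,t')\,dt\,dt'\\&=\frac{C_0}{1-rr_0}\exp\Big\{-\frac{b\mu_i^2(1-r)(1-r_0)}{2(1-rr_0)}\Big\}.\end{aligned}$$
The last expression is analytic in $|r|<e^\tau$, and it is bounded on $|r|\le e^{\tau'}$ uniformly in $i$. Cauchy's estimate completes the proof. ∎

A singularity at height $\kappa$ forces large Hermite coefficients along a subsequence. We need them at every scale, and for a function that changes with $m$.

**Lemma S.7.** *Let $d>0$ satisfy $\Pi(D>d)>0$ and $\Pi(D=d)=0$, and put $q=m^{-1}\sum_{i:D_i>d}g_i$. Let $k=k_m\to\infty$ and $\Omega=\sqrt{2bk}$. For every $\sigma>\kappa$ and all large $m$, there is $j\ge k$ with $|\langle q\Lambda,e_j\rangle|>e^{-\sigma\Omega}$.*

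**Proof:** Suppose that this fails along a subsequence, and fix $\kappa<\sigma_1<\sigma_2<\sigma$. Write $F=q\Lambda=\sum_jF_je_j$ and $P=\sum_{j<k}F_je_j$.

By Lemma S.4 and Cauchy's estimates, $F$ and each of its derivatives have Gaussian decay, uniformly in $m$. Repeated use of the differential equation for $e_j$ then gives $F_j=O(j^{-l})$ for every $l$. A weighted geometric mean of this bound and $|F_j|\le e^{-\sigma\Omega}$ shows that
$$\sum_{j\ge k}\sqrt j\,|F_j|\le Ce^{-\sigma_2\Omega}.$$
Hence $F-P$ and $F'-P'$ are $O(e^{-\sigma_2\Omega})$ uniformly on $\mathbb R$.

Consider the entire function
$$\Xi=\bar g\,(qP'-q'P)-q^2\bar g',$$
which is bounded on horizontal strips. This expression vanishes when $P$ is replaced by $F$. So $|\Xi|\le Ce^{-\sigma_2\Omega}$ on $\mathbb R$.

For fixed $s>0$, apply (S.3) at the points $\sqrt b\,z$ and $\sqrt b\,\bar z$, with $r=\exp(-s\sqrt{2b/k})$. This gives
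$$\sum_{j\le k}|e_j(z)|^2\le\sqrt b\,r^{-k}M_r(\sqrt b\,z,\sqrt b\,\bar z)\le e^{2s\Omega+o(\Omega)},$$
uniformly in $t$. By the Cauchy–Schwarz inequality, $|\Xi|\le e^{s_0\Omega+o(\Omega)}$ on any fixed line $s=s_0>0$. The three-lines theorem now yields
$$|\Xi(z)|\le\exp[\Omega\{s-\sigma_2(1-s/s_0)+o(1)\}],\qquad0\le s\le s_0.$$
Taking $s_0$ large shows that $\Xi\to0$ uniformly on $0\le s\le\sigma_1$.

The functions $q$ converge locally uniformly to a nonzero entire function. Choose a circle in $0<s<\sigma_1$ that encloses a zero of $g$ and passes through no zero of $g$ or of this limit. On the circle,
$$\frac{\bar g'}{\bar g}=\Big(\frac Pq\Big)'-\frac\Xi{q^2\bar g}.$$
The integral of the right side around the circle tends to zero. The integral of the left side tends to $2\pi\mathrm i$ times the number of enclosed zeros of $g$. This is a contradiction. ∎

## S.3 Proofs of theorems

**Proof of Theorem 4.1:** For (b), apply Lemma S.2 with $\mathbb Q$ the product of the laws of $\boldsymbol\theta$ and of the data that $\mathcal R$ uses. By the law of large numbers, $m^{-1}\log(d\mathbb P/d\mathbb Q)$ converges to the corresponding mutual information $I'$. Take $w=m(I'+\varepsilon/2)$ and $v=m\varepsilon/2$.

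For (a), let $\mathbb G$ be the law of $(\theta_1,\xi_1)$, with marginals $\mathbb G_0$ and $\Pi$. The Donsker–Varadhan formula states that
$$I(\theta_1;\xi_1)=\sup_{V_0}\Big\{\int V_0\,d\mathbb G-\log\iint e^{V_0}\,d\mathbb G_0\,d\Pi\Big\},$$
where $V_0$ ranges over bounded Lipschitz functions. Choose $V_0$ within $\varepsilon/2$ of the supremum, and put
$$V(t,\xi)=V_0(t,\xi)-\log\int e^{V_0(t,\xi')}d\Pi(\xi').$$
Then $V$ is bounded and Lipschitz. By Jensen's inequality, $\int V\,d\mathbb G\ge I(\theta_1;\xi_1)-\varepsilon/2$. The functions $v_i=e^{V(\cdot,\xi_i)}$ satisfy $\sup_tm^{-1}\sum_iv_i(t)\to1$ almost surely, since weak convergence is uniform over a bounded equi-Lipschitz family.

We claim that, almost surely, for any choice of $\boldsymbol\vartheta\in\mathcal S_\alpha$ along any subsequence, the empirical law $\mathbb G_m$ of the $(\vartheta_i,\xi_i)$ converges weakly to $\mathbb G$. The sequence is tight by (C2). By (C3), $N-\bar N_{\boldsymbol\vartheta}=o(m)$ uniformly in $J$ and $H$. Let $Z$ be an independent standard normal variable. Then $(\theta+\sqrt DZ,\xi)$ has the same law under any limit point of $\mathbb G_m$ as under $\mathbb G$. Dividing the conditional characteristic functions given $\xi$ by the Gaussian factor shows that the limit point is $\mathbb G$.

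Consequently, $\sum_i\log v_i(\vartheta_i)=m\int V\,d\mathbb G+o(m)$ uniformly on $\mathcal S_\alpha$. By (C1) and finite variance, $\mathcal S_\alpha\subset[-\sqrt m,\sqrt m]^m$ for all large $m$. Apply Lemma S.3 conditionally on the design, with $f_i$ the density of $Y_i$ given $\xi_i$. The last sum in (S.1) is $-mI(\theta_1;Y_1\mid\xi_1)+o(m)$ almost surely. The chain rule for mutual information gives (a). ∎

**Proof of Proposition 4.1:** Under (2), the last sum in (S.1) equals
$$-\frac12\sum_i\log(1+A/D_i)+O_P(\sqrt m).\tag{S.6}$$
Take $v_i=g_i/\bar g$. Then $\zeta=0$, and the $\log v_i$ have a bounded Lipschitz constant. Let $\mathcal S$ consist of the $\boldsymbol\vartheta\in[-\sqrt m,\sqrt m]^m$ that satisfy the quadratic condition of Lemma S.3 and
$$\sum_i\log v_i(\vartheta_i)\ge\sum_i\int g_i\log v_i-m^{3/4}.$$
By Chebyshev's inequality and the Gaussian tail bound, $\mathbb P(\boldsymbol\theta\in\mathcal S)\to1$. So, with probability tending to one, $\mathcal R(\mathcal S)$ has posterior probability at least $1-\alpha$. Now (S.1) gives the upper bound.

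For the lower bound, let $\mathbb Q$ make the $\theta_i$ i.i.d. with density $\bar g$, independently of $\mathbf Y\sim\prod_if_i$. Under $\mathbb P$, the log-likelihood ratio has mean $\log m!-B_m$ and variance $O(m)$. Apply Lemma S.2, and use $\mathbb P(\check{\mathbf r}\in\mathcal R_{Bayes}\mid\mathbf Y)\ge1-\alpha$. ∎

**Proof of Theorem 4.2(a):** Put $d_+=D_+$. By continuity, we can choose $0<\sigma<\sigma'<\kappa$, $a>A$, $d_->D_-$, $0<c_-<c_a(d_-)$ and $0<c_0<c_+<c_a(d_+)$ such that
$$\sigma\min(c_-,2c_0)>\gamma-\varepsilon.\tag{S.7}$$
Take $\Theta$ large enough for both pairs $(a,d_\pm)$ in Lemma S.5. Call a quantity *negligible* if it is $O(me^{-l\omega})$ for every fixed $l$.

*Step 1: a group of precise areas.* Choose $(\mathbf x_0,D_-)$ in the support of $\Pi$. Take an open box around it on which $D<d_-$ and $|(\mathbf x-\mathbf x_0)^T\boldsymbol\beta|\le A/\sigma$. Let $J_-$ be the corresponding stratum and let $J_+$ be its complement. Then $|J_-|\ge m/C$ for large $m$. Put
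$$q_\pm=m^{-1}\sum_{i\in J_\pm}g_i,\qquad\rho=q_+/q_-.$$
By (S.2), $\rho$ is analytic on $|s|\le\sigma$ and satisfies $|\rho(z)|\le Ce^{C|t|}$ there.

*Step 2: the weights.* The areas in $J_+$ will use a smoothed version of $\Lambda$, and those in $J_-$ will cancel the resulting error to first order. Define
$$\Lambda_0(z)=\int\Lambda(t')\,\frac{\sin\{c_0\omega(z-t')\}}{\pi(z-t')}\,e^{-(z-t')^2}dt',\qquad E=\Lambda_0-\Lambda.$$
The function $\Lambda_0$ is entire. On any fixed strip, $|\Lambda_0(z)|\le C\omega e^{c_0\omega|s|}(1+t^2)$.

To bound $E$, move the contour to $\operatorname{Im}t'=-\sigma'$ and split the sine into two exponentials. Then move the term containing $e^{-\mathrm ic_0\omega(z-t')}$ to $\operatorname{Im}t'=\sigma'$. The pole at $t'=z$ contributes $\Lambda(z)$, so Lemma S.4 gives
$$|E(z)|\le Ce^{-c_0\omega(\sigma'-|s|)}(1+t^2),\qquad|s|\le\sigma.\tag{S.8}$$

Let $\Lambda_*=\log\varphi_A(0)$, so that $\Lambda\le\Lambda_*$ on $\mathbb R$. Put
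$$G_+=\Lambda_0-\Lambda_*,\qquad G_-=\Lambda-\Lambda_*-\rho E,\qquad v_i=g_i\exp(-\Lambda_*-WG_\pm)\quad(i\in J_\pm).$$
By (S.8), $WE$ and $\rho WE$ tend to zero uniformly on $\mathbb R$. We have $\Lambda_*+W(\Lambda-\Lambda_*)\ge\Lambda$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore, for large $m$,
$$\frac1m\sum_iv_i\le\frac{q_+e^{-WE}+q_-e^{\rho WE}}{\bar g}\le1+\rho W^2E^2\le1+e^{-2\sigma c_0\omega}.\tag{S.9}$$
The last step uses $\sup_tW(t)e^{C|t|}=e^{O(M)}$ and $\sigma'>\sigma$.

Since $q_+E=q_-\rho E$, the terms containing $E$ cancel in the prior mean:
$$\sum_i\int g_i\log v_i=\sum_i\int g_i\log\frac{g_i}{\bar g}-m\int\bar g\,(1-W)(\Lambda_*-\Lambda).\tag{S.10}$$
The last term is $O(me^{-M^2/C})$, which is negligible.

*Step 3: consequences of (C3).* Let $\bar N_0$ denote the expected counts when $Y_i\sim f_i$. Apply Lemma S.1 to these densities, with $1/m$ in place of $\alpha$. With probability tending to one, its conclusion holds and $\max_i|Y_i|\le C\omega$. We work on this event.

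By (C1) and (C3), every $\boldsymbol\vartheta\in\mathcal S_\alpha$ then satisfies $\max_i|\vartheta_i|\le C\omega$ and
$$|\bar N_{\boldsymbol\vartheta}-\bar N_0|\le C\omega\bar N_0^{1/2}+C\omega^2.$$
Let $H_y$ be the half-line with endpoint $y$ that does not contain zero. Once $|y|$ exceeds a large multiple of $\omega$, both expected counts of $H_y$ are at most $e^{-y^2/C}$.

Partition the design space into boxes of side at most $h=\exp(-\omega^{6/5})$, each lying inside or outside the box of Step 1. This can be done with $m^{o(1)}$ nonempty strata, which we call cells. Fix a cell $J\subset J_\pm$, and let $d=\min_{i\in J}D_i$, so that $d\le d_\pm$. Since $a>A$ and $h\to0$,
$$\bar N_0(J,H_y)\le Cm\,\varphi_{a+d}(y)e^{-y^2/C}.$$
For a smooth $L$ whose derivative grows at most linearly, integration by parts and the Cauchy–Schwarz inequality give
$$\begin{aligned}\Big|\sum_{i\in J}\Big\{(L*\varphi_{D_i})(\vartheta_i)-\int Lf_i\Big\}\Big|&\le\int|L'(y)|\,|\bar N_{\boldsymbol\vartheta}(J,H_y)-\bar N_0(J,H_y)|\,dy\\&\le C\omega\Big(m\int L'^2\varphi_{a+d}\Big)^{1/2}+C\omega^4\sup_y\frac{|L'(y)|}{1+|y|}.\end{aligned}\tag{S.11}$$

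*Step 4: bounding $\sum_i\log v_i(\vartheta_i)$.* First take $L(y)=(y-\mu_{i_0})^2$ in (S.11), for some $i_0\in J$. Replacing $\mu_{i_0}$ by $\mu_i$ in the $i$th term costs $O(h\omega)$. Summing over the cells shows that
$$\sum_i\Big\{\log g_i(\vartheta_i)-\int g_i\log g_i\Big\}$$
is negligible.

Next apply Lemma S.5 twice.

- For $G_-$, use $(d_-,c_-)$, the strip $|s|\le\sigma$ and $\Gamma=O(1)$.
- For the entire function $G_+$, use $(d_+,c_+)$ and a strip of half-width $\sigma''$ with $\sigma''(c_+-c_0)\ge\sigma c_-$. Here $\Gamma=O(\omega e^{c_0\sigma''\omega})$.

We obtain functions $L_\pm$ and $\ell_\pm\ge WG_\pm$ such that
$$\int(\ell_\pm-WG_\pm)\varphi_a\le e^{-\sigma c_-\omega+o(\omega)}.$$
Let $\eta$ be the smaller of the two constants supplied by the lemma.

On the cell $J$, take $L=L_\pm*\varphi_{d_\pm-d}$. By Jensen's inequality, $\sup|L'|$ and $\int L'^2\varphi_{a+d}$ are at most $m^{1-\eta}$. Since $L*\varphi_{D_i}=\ell_\pm*\varphi_{D_i-d}$, inequality (S.11) gives
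$$\sum_{i\in J}(\ell_\pm*\varphi_{D_i-d})(\vartheta_i)\le\sum_{i\in J}\int\ell_\pm\,(g_i*\varphi_{D_i-d})+m^{1-\eta/2+o(1)}.$$
By (S.8) and Cauchy's estimates, $WG_\pm$ is Lipschitz with constant $e^{O(M)}$. So convolution with $\varphi_{D_i-d}$ changes it by at most $e^{O(M)}\sqrt h$. Moreover, $\ell_\pm-WG_\pm\ge0$ and $g_i*\varphi_{D_i-d}\le C\varphi_a$. Hence
$$\sum_{i\in J}(WG_\pm)(\vartheta_i)\le\sum_{i\in J}\int WG_\pm\,g_i+|J|e^{-\sigma c_-\omega+o(\omega)}+m^{1-\eta/2+o(1)}.$$
Sum over the cells and use (S.10). Uniformly on $\mathcal S_\alpha$,
$$\sum_i\log v_i(\vartheta_i)\ge\sum_i\int g_i\log\frac{g_i}{\bar g}-me^{-\sigma c_-\omega+o(\omega)}.$$

*Step 5: counting.* Apply Lemma S.3 with $T=C\omega$, using (S.6) and (S.9). With probability tending to one,
$$\log|\mathcal R_\alpha|\le B_m+me^{-2\sigma c_0\omega}+me^{-\sigma c_-\omega+o(\omega)}.$$
The result follows from (S.7). ∎

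**Proof of Theorem 4.2(b):** We construct a second prior that the data cannot distinguish from (2), but under which the ranking is more uncertain.

Fix $d$ as in Lemma S.7, and fix $\sigma>\kappa$ and $c>c_A(d)$. Take $a=A$ and $J=\{i:D_i>d\}$. Choose $k$ with $\sqrt{2bk}=c\omega+o(1)$. Then $e^{-\tau'k}=o(1/m)$ for some $\tau'<\tau$.

By Lemma S.7, there are $j\ge k$ and a sign such that $\phi(t)=\pm\psi_j(\sqrt b\,t)/2$ satisfies
$$|\phi|\le\tfrac12,\qquad\Delta_m:=\int q\Lambda\phi\ge e^{-\sigma c\omega}/C.$$
Also $\Delta_m\to0$, by the decay of the coefficients in the proof of that lemma.

For $0<\delta\le1$, define
$$\tilde g_i=g_i(1+\delta\phi)/Z_i\quad(i\in J),\qquad\tilde g_i=g_i\quad(i\notin J),$$
where the $Z_i$ are normalizing constants. Let $\tilde{\mathbb P}$ be the joint law under (1) and the prior $\prod_i\tilde g_i$.

Put $p_i=(g_i\phi)*\varphi_{D_i}$. By Lemma S.6, $\int p_i^2/f_i=o(1/m)$ uniformly in $i\in J$. By the Cauchy–Schwarz inequality, the moments of $p_i$ of orders $0$, $1$ and $2$ are $o(m^{-1/2})$. The same then holds for $g_i\phi$, and in particular $Z_i=1+o(m^{-1/2})$.

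For $i\in J$, the new marginal density of $Y_i$ is $(f_i+\delta p_i)/Z_i$. Its chi-square divergence from $f_i$ is $o(1/m)$. Hence the laws of $\mathbf Y$ under $\mathbb P$ and $\tilde{\mathbb P}$ are at total variation distance $o(1)$.

Let $\mathbb Q$ make the $\theta_i$ i.i.d. with a density $g^*$, independently of $\mathbf Y\sim\prod_if_i$. We will choose $g^*$ with $1/3\le g^*/\bar g\le3$. Then
$$\log\frac{d\tilde{\mathbb P}}{d\mathbb Q}=\sum_i\Big\{\log\frac{\tilde g_i}{g^*}(\theta_i)+\log\varphi_{D_i}(Y_i-\theta_i)-\log f_i(Y_i)\Big\}$$
has variance $O(m)$ under $\tilde{\mathbb P}$. Since $\log g_i$ and $\log f_i$ are quadratic, the moment bounds show that its mean is
$$\log m!-B_m-m\delta\Delta_m+\sum_i\int\tilde g_i\log\frac{\tilde g_i/g_i}{g^*/\bar g}+O(\sqrt m).\tag{S.12}$$
We now make two choices.

*(i) All areas are perturbed.* Take $d<D_-$, $\delta=1$ and $g^*$ proportional to $\bar g(1+\phi)$. Each ratio inside the logarithm in (S.12) is then a constant equal to $1+o(m^{-1/2})$. The mean is $\log m!-B_m-Q_m+O(\sqrt m)$, where $Q_m=m\Delta_m$.

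*(ii) Only the noisiest areas are perturbed.* Take $d<D_+$ with $\Pi(D=d)=0$, and let $g^*=\bar g$ and $\delta=\Delta_m/2$. Each summand in (S.12) is the Kullback–Leibler divergence of $\tilde g_i$ from $g_i$. It is bounded by the chi-square divergence, which is at most $\delta^2$. The mean is at most $\log m!-B_m-Q_m+O(\sqrt m)$, where $Q_m=m\Delta_m^2/4$.

In either case, apply Lemma S.2 to $\tilde{\mathbb P}$ with $w=\log m!-B_m-Q_m+m^{3/4}$ and $v=m^{3/4}$. The right side of that lemma tends to zero by Chebyshev's inequality. Honesty gives $\tilde{\mathbb P}(\check{\mathbf r}\in\mathcal R)\ge1-\alpha$. Therefore
$$\tilde{\mathbb P}\big(\log|\mathcal R|>B_m+Q_m-2m^{3/4}\big)\ge1-\alpha-o(1).$$
This event depends only on $\mathbf Y$ and on any independent randomization. So the same bound holds under $\mathbb P$.

We have $Q_m\ge me^{-\sigma c\omega}/C$ in case (i), and $Q_m\ge me^{-2\sigma c\omega}/C$ in case (ii). Take $\sigma$ close to $\kappa$, $c$ close to $c_A(d)$, and $d$ close to $D_-$ or $D_+$, respectively. The two exponents then approach $\kappa c_A(D_-)$ and $2\kappa c_A(D_+)$. The smaller of these is $\gamma$, which proves (b). ∎
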